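\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\egen}{\varepsilon_{\mathrm{gen}}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Remark}{\noindent\textbf{Remark.} }

\title{Iterate Averaging as Implicit Bagging:\\
Tight Generalization Bounds for Non-Convex SGD\\ with Increasingly Weighted Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging the iterates of stochastic gradient descent (SGD) is widely observed to improve generalization on non-convex problems. The usual stability analysis controls an average through the iterates it is made of, so it cannot show that the average is more stable than they are. We show that the average can be more stable by a polynomial factor, and we determine this factor. Let the loss be Lipschitz on a bounded domain, not necessarily convex or smooth, and let SGD on $n$ examples mix in $\tau$ steps. For $\tau\le n/\ln n$ and {\it every} non-decreasing sequence of weights, the worst-case generalization error is
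\[
\Theta\Big(\frac{\sqrt\tau}{n}+\frac{\tau}{n\sqrt K}\Big),
\]
where $K$ is the effective number of epochs covered by the weights. The last iterate has $K=1$. Weights proportional to $t^\alpha$ over $T$ steps have $K\asymp1+T/((\alpha+1)n)$. For slower mixing we determine the error up to a factor $\ln n$. When $\tau\ge n$, the last iterate can have constant error, whereas a long average has error $n^{-\min\{1/2,\,n/\tau\}}$. The upper bounds do not depend on the dimension, and the lower bounds are attained by SGD without added noise.
\end{abstract}

\section{Introduction}
Given a sample $\cS=(z_1,\dots,z_n)$ drawn independently from a distribution $\mathbb P$ on $\mathcal Z$, one commonly trains a model by minimizing the empirical risk
\begin{equation}
F_{\cS}(x)=\frac1n\sum_{i=1}^nf(x;z_i)
\end{equation}
over a closed convex set $\Omega$. Stochastic gradient descent (SGD) does so by the recursion
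\begin{equation}\label{eq:sgd}
x_{t+1}=\Pi_\Omega\big[x_t-\eta_t\nabla f(x_t;z_{i_t})+\xi_t\big].
\end{equation}
Here $i_t$ is uniform on $\{1,\dots,n\}$, $\Pi_\Omega$ is the Euclidean projection, and $\xi_t$ is optional added noise, equal to zero for plain SGD. The output is a weighted average $\bar x_T=\sum_{t\le T}w_tx_t$. With $F(x)=E_{z\sim\mathbb P}f(x;z)$, its testing error is
\[
E[F(\bar x_T)]=E[\min_\Omega F_{\cS}]
+\underbrace{E[F_{\cS}(\bar x_T)-\min_\Omega F_{\cS}]}_{\varepsilon_{\mathrm{opt}}}
+\underbrace{E[F(\bar x_T)-F_{\cS}(\bar x_T)]}_{\egen}.
\]

Guo, Yan and Yang \cite{guo} asked how the weights affect the generalization error $\egen$, in particular for non-convex losses. They studied polynomially increased weighted averaging (PIWA), in which $w_t\propto t^\alpha$, and observed that a larger $\alpha$ often tests worse even when it trains better. Their analysis follows \cite{hardt}: it bounds the distance between two runs at each time and then averages these distances. Such an argument treats $\bar x_T$ no better than an iterate drawn at random with probabilities $w_t$. It leaves open whether the averaging itself reduces $\egen$, by how much, and for which weights.

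We answer these questions in terms of the mixing time $\tau$ of SGD, which is the number of steps it needs to forget its position. For $G$-Lipschitz losses on a domain of diameter $D$, perturbation theory for Markov chains gives $\egen=O(GD\tau/n)$. We prove that this is the true worst case for individual iterates, and that averages do better. For $\tau\le n/\ln n$, the worst-case generalization error of PIWA is
\begin{equation}\label{eq:headline}
\Theta\left(GD\left[\frac{\sqrt\tau}{n}+\frac\tau n\min\Big\{1,\sqrt{\frac{(\alpha+1)n}{T}}\Big\}\right]\right).
\end{equation}
Averaging within one epoch thus gains only a constant. Averaging over $K$ epochs gains a factor $\sqrt K$, until the total gain reaches $\sqrt\tau$. The error increases with $\alpha$ and {\it decreases} with the training time. We prove the corresponding formula for all non-decreasing weights, and for all $\tau$ up to a factor $\ln n$. Long averages keep the rate $n^{-1/2}$ as long as $\tau$ is below two epochs, and their error vanishes in the worst case exactly when $\tau=o(n\ln n)$.

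The mechanism is bagging. An iterate is essentially a function of the last $\tau$ draws, and these form a bootstrap sample of $\cS$. The iterate may overfit its own bootstrap sample completely. A long average combines models fitted to many different bootstrap samples, and in Euclidean space it cannot lean strongly toward each of them at once.

\section{Related work}
The effect of averaging on the optimization error of convex problems is classical \cite{polyak,rakhlin,lacoste,shamir}. Its benefit for generalization in deep learning was demonstrated in \cite{izmailov}, and has been linked to flat minima and to a smoothing of the objective \cite{izmailov,nitanda}. Stability bounds for averaged SGD appear in \cite{hardt,guo,wang}. For convex losses, the bounds of \cite{hardt,guo} improve on the last iterate by a constant factor. The non-convex bounds in these works require smoothness and grow with $T$.

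Bounds that do not grow with $T$ have been derived from mixing \cite{farghly,chandra,zhu}. The works \cite{chandra,zhu} use the perturbation theory of \cite{rudolf}, which multiplies a one-step perturbation of order $1/n$ by the mixing time. The analysis of \cite{zhu} concerns individual iterates. That of \cite{chandra} concerns time averages of the {\it loss}, and its authors point out that it gives no information on the stability of the mean of the {\it parameters}. This mean is the object studied here. We use no structure beyond mixing. When more is known, such as Euclidean contraction with small steps, specialized bounds can be smaller than ours.

Bagging is due to Breiman \cite{breiman}. The closest work to ours is by Soloff, Barber and Willett \cite{soloff1,soloff2}. They prove that bagging any algorithm with outputs in a unit ball of a Hilbert space, with bags of size $\ell\le n$, gives average leave-one-out stability $O(\sqrt\ell/n)$. Using only $B$ bags adds $O(1/\sqrt B)$. The square root in \eqref{eq:headline} is an instance of their phenomenon. Separate runs of SGD on bootstrap bags are studied in \cite{bootstrap}. We have a single trajectory whose bags are dependent and have no fixed length. Truncating its memory and applying \cite{soloff2} gives the rate $n^{-1/3}$ at $\tau=n$, where the truth is $n^{-1/2}$. It also does not give the second term of \eqref{eq:headline}, which is smaller than the term $1/\sqrt B$ by a factor of order $\sqrt{n/\tau}$ or more.

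Our proofs use Lindeberg's replacement method, Lasry--Lions regularization \cite{lasry} and the Hoeffding decomposition \cite{efronstein}. Bounding a high-order component by the probability that its coordinates are read is in the spirit of \cite{schramm}. The lower bounds borrow the masked norm of \cite{shalev} and the device of recording past examples in the iterate \cite{koren}.

\section{Preliminaries}
Throughout, $n\ge3$, $\tau$ is a positive integer, and $C,c$ are positive universal constants. The set $\Omega\subset\mathbb R^N$ has diameter at most $D$, and we translate it so that $0\in\Omega$. Each $f(\cdot;z)$ is $G$-Lipschitz on $\Omega$, the risk $F$ is finite, and $\nabla f$ is a measurable choice of generalized gradient of norm at most $G$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The point $x_1$, the step sizes and the weights are fixed in advance. The variables $i_t$ and $\xi_t$ are independent of each other and of $\cS$.

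We fix sets $\cX_1,\dots,\cX_T\subset\Omega$, not depending on $\cS$, such that $x_1\in\cX_1$ and step $t$ maps $\cX_t$ into $\cX_{t+1}$ for every example. One may always take $\cX_t=\Omega$. We write $E^{\mathcal U}$ for the expectation over a run on a fixed dataset $\mathcal U$, and $E^{\mathcal U}_{s,x}$ if the run starts from $x_s=x$ at time $s$. For a random vector, $\Var$ is the expected squared distance to its mean. For a function $g$, we put $\osc g=\sup_{x,y}|g(x)-g(y)|$.

\begin{definition}
Weights are numbers $w_1,\dots,w_T\ge0$ with sum one. Put $w_t=0$ for all other $t$. For an integer $m\ge1$, cut time into windows of length $m$, starting from the end, and define
\[
\Lambda_m(w)=\Big(\sum_{k\ge0}W_k^2\Big)^{1/2},\qquad W_k=\sum_{T-(k+1)m<t\le T-km}w_t.
\]
The effective number of epochs is $K=1/\Lambda_n(w)^2$.
\end{definition}

The last iterate has $\Lambda_m=1$. The uniform average of the last $k$ epochs has $K=k$.

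Let $\cS^{\setminus i}$ be $\cS$ without $z_i$, and let $\cS^{(i)}$ be $\cS$ with $z_i$ replaced by an independent copy. Since $z_i$ is independent of both, we have the following standard identities (see \cite{bousquet}).

\begin{lemma}\label{lem:gen}
Let $\phi_i=(F-f(\cdot;z_i))/2$, which is $G$-Lipschitz. For any algorithm $\mathcal A$,
\[
\egen=\frac1n\sum_{i=1}^nE\big[f(\mathcal A(\cS^{(i)});z_i)-f(\mathcal A(\cS);z_i)\big]
=\frac2n\sum_{i=1}^nE\big[\phi_i(\mathcal A(\cS))-\phi_i(\mathcal A(\cS^{\setminus i}))\big].
\]
\end{lemma}

\section{Main Theoretical Results}
We analyze Algorithm~\ref{alg} under two notions of mixing. We then prove lower bounds for both, and finally specialize to PIWA. All proofs are in the appendix.

\begin{algorithm}[h]
\caption{SGD with weighted averaging}\label{alg}
\begin{algorithmic}
\FOR{$t=1,\dots,T-1$}
\STATE Draw $i_t$ uniformly from $\{1,\dots,n\}$ and compute $x_{t+1}$ by \eqref{eq:sgd}
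\ENDFOR
\STATE \textbf{Output} $\bar x_T=\sum_{t=1}^Tw_tx_t$
\end{algorithmic}
\end{algorithm}

\subsection{Mean-Mixing Case}
The weaker notion asks only that the expected iterate forget the past.

\begin{assumption}\label{as:mean}
For almost every $\cS$, all $s\le t\le T$ and all $x,y\in\cX_s$,
\[
\big\|E^{\cS}_{s,x}[x_t]-E^{\cS}_{s,y}[x_t]\big\|\le2De^{-(t-s)/\tau}.
\]
\end{assumption}

Under this assumption two runs may stay far apart forever. We first bound the fluctuation of the average on a fixed sample. Let $\mathcal F_s$ be generated by $\cS$ and $(i_k,\xi_k)_{k\le s}$, and let
\[
\sigma_s^2=E^{\cS}\big\|E[\bar x_T\mid\mathcal F_s]-E[\bar x_T\mid\mathcal F_{s-1}]\big\|^2,\qquad
\Sigma=\sum_{s=1}^{T-1}\sigma_s.
\]

\begin{lemma}\label{lem:fluct}
Under Assumption~\ref{as:mean}, for all weights,
\[
\Var(\bar x_T\mid\cS)\le9D^2\Lambda_\tau(w)^2,\qquad
\Sigma\le\min\Big\{4D\sqrt\tau,\ \sqrt{T\Var(\bar x_T\mid\cS)}\Big\}.
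\]
\end{lemma}

\begin{theorem}\label{thm:mean}
Under Assumption~\ref{as:mean}, for all $\tau$ and all weights,
\[
|\egen|\le6GD\,\Lambda_\tau(w)+CGD\Big(\frac{\ln^2n}{n}\Big)^{\min\{1/2,\;n/\tau\}}.
\]
If $\tau\le\kappa n$ with $\kappa<2$, the last term can be replaced by $C_\kappa GD\sqrt{\tau\ln(e+n/\tau)}/n$, where $C_\kappa$ depends only on $\kappa$.
\end{theorem}

\Remark The first term tends to zero as the average becomes longer. The second is the price of the dependence of $E[x_t\mid\cS]$ on the sample. The proof shows that this mean has little weight on interactions among many examples. An interaction among $k$ examples requires all of them to have been drawn, which takes about $n\ln k$ steps. Over that time the past is damped by $k^{-n/\tau}$. The squares of these factors are summable exactly when $\tau<2n$.

\subsection{Path-Mixing Case}
The stronger notion asks that two runs can be brought together.

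\begin{assumption}\label{as:path}
For almost every $\cS$ there is a measurable function $d$ with $\|x-y\|\le d(x,y)\le D$ and the following property. For each $\mathcal U\in\{\cS,\cS^{\setminus1},\dots,\cS^{\setminus n}\}$, each $s\le T$ and all $x,y\in\cX_s$, the runs on $\mathcal U$ from $x_s=x$ and $y_s=y$ have a coupling with
\[
E\,d(x_t,y_t)\le2e^{-(t-s)/\tau}d(x,y)\qquad\text{for all }s\le t\le T.
\]
\end{assumption}

This implies Assumption~\ref{as:mean}. It holds if each step contracts the Wasserstein distance of such a metric $d$ by a factor $1-1/\tau$. It also holds if any two runs are within total variation distance $1/2$ after $k$ steps. In that case take $d=D\,1\{x\ne y\}$ and $\tau=\lceil k/\ln2\rceil$, and couple the runs block by block. With bounded step sizes and isotropic Gaussian noise of fixed variance, every Lipschitz loss has such a $k$, independent of $n$, $T$ and $N$. Finally, every instance satisfies the assumption with $\tau=2T$, so one may regard $\tau$ as a parameter of the instance.

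The main tool says that a smooth function of the average responds to the current position almost only through the mean of the average. Fix $\cS$ and a function $\phi$, and define
\[
Y_s=\sum_{t\ge s}w_tx_t,\quad
g_s(a,x)=E^{\cS}_{s,x}\phi(a+Y_s),\quad
h_s(x)=E^{\cS}_{s,x}Y_s,\quad
\beta_s=\sum_{t\ge s}w_te^{-(t-s)/(2\tau)}.
\]

\begin{lemma}\label{lem:lin}
Suppose Assumption~\ref{as:path} holds and $\phi$ is $L$-smooth on $\Omega$ with $\|\nabla\phi\|\le G$. For each $s$ and each $a\in(\sum_{t<s}w_t)\,\Omega$, there is a vector $v$ with $\|v\|\le G$ such that, on $\cX_s$,
\[
\osc g_s(a,\cdot)\le2GD\beta_s,\qquad
\osc\big[g_s(a,\cdot)-\langle v,h_s(\cdot)\rangle\big]\le10LD^2\beta_s^2.
\]
\end{lemma}

\begin{theorem}\label{thm:path}
Suppose Assumption~\ref{as:path} holds with $\tau\le n/\ln n$, and the weights are non-decreasing. Then
\[
|\egen|\le\frac{48G\,E[\Sigma]}{n}+\frac{96GD\tau}{n^2}+\frac{130GD\tau\Lambda_n(w)}{n}
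\le\frac{300GD}{n}\big(\sqrt\tau+\tau\Lambda_n(w)\big).
\]
If every $f(\cdot;z)$ is also $L$-smooth, the third term in the middle expression can be replaced by $270LD^2\tau^2\|w\|_2^2/n$.
\end{theorem}

\Remark By Lemma~\ref{lem:fluct}, the first term is at most $48G\,E\sqrt{T\Var(\bar x_T\mid\cS)}/n$. This involves only the variation of the output between random seeds on one training set. It relates two meanings of the word ``stable'', namely small fluctuation during training and small sensitivity to the data. The relation is a finite-perturbation analogue of the infinitesimal jackknife for bagging \cite{efron}.

\subsection{Lower Bounds}
Define the rate
\[
\mathcal E(w)=
\begin{cases}
\big(\sqrt\tau+\tau\Lambda_n(w)\big)/n,&\tau\le n,\\[2pt]
n^{-\min\{1/2,\;n/\tau\}}+\Lambda_\tau(w),&\tau>n.
\end{cases}
\]

\begin{theorem}\label{thm:lower}
Let $T\ge4\tau$ and $\xi_t=0$, and let $\eta_t\ge D/(G\tau)$ be arbitrary step sizes. For each of the following statements there are a distribution, a ball $\Omega$ of diameter $D$, an initial point and an infinitely differentiable $G$-Lipschitz loss for which it is true.
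\begin{enumerate}
\item[(i)] Assumption~\ref{as:path} holds, and $\egen\ge cGD\,\mathcal E(w)$ for all non-decreasing weights simultaneously.
\item[(ii)] (For $\tau\le n$.) Assumption~\ref{as:path} holds, the loss is $(CG\tau/D)$-smooth, and every iterate $x_t$ with $t>2\tau$ has generalization error at least $cGD\tau/n$.
\item[(iii)] (For $2\le\tau\le n$ and $T\ge6n$.) Assumption~\ref{as:mean} holds, and $\egen\ge cGD(\sqrt\tau/n+\Lambda_\tau(w))$ for all non-decreasing weights simultaneously.
\end{enumerate}
\end{theorem}

\Remark The condition on $\eta_t$ only allows $\tau$ steps to cross the domain. Part (ii) and Theorem~\ref{thm:path} separate a long average from every late iterate, even for $L$-smooth losses with $\eta_tL=O(1)$. Part (iii) shows that Theorem~\ref{thm:mean} is tight up to $\sqrt{\ln n}$ under its own assumption. With $\tau=2$ and $T\ge n^2$, the last iterate on that instance has error $\Omega(GD)$, while the uniform average has error $O(GD\sqrt{\ln n}/n)$.

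The three theorems give our main result.

\begin{corollary}\label{cor:main}
Let $T\ge4\tau$ and $\eta_t\ge D/(G\tau)$, and let the weights be non-decreasing. The supremum of $|\egen|$ over all instances satisfying Assumption~\ref{as:path} obeys
\[
cGD\,\mathcal E(w)\le\sup|\egen|\le CGD\,\mathcal E(w)\ln n.
\]
The factor $\ln n$ can be removed if $\tau\le n/\ln n$.
\end{corollary}

\Remark Let $\tau=\kappa n$ with $\kappa\ge1$ fixed. The last iterate has worst-case error $\Theta(GD)$. A sufficiently long average has error $\Theta(GD/\sqrt n)$ if $\kappa<2$, and $GD\,n^{-1/\kappa+o(1)}$ if $\kappa\ge2$. By Theorem~\ref{thm:mean}, its error tends to zero whenever $\tau=o(n\ln n)$. By Theorem~\ref{thm:lower}, no non-decreasing weights can guarantee this when $\tau=\Omega(n\ln n)$.

\subsection{Polynomially Increased Weights}
Now let $w_t=t^\alpha/\sum_{s\le T}s^\alpha$ with $\alpha\ge0$.

\begin{lemma}\label{lem:piwa}
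For every $m\ge1$, we have $\frac18\min\{1,\frac{(\alpha+1)m}{T}\}\le\Lambda_m(w)^2\le\min\{1,\frac{(\alpha+1)m}{T}\}$.
\end{lemma}

\subsubsection{Optimization Error}
Mixing does not guarantee that SGD approaches a minimizer. We can, however, measure how fast the average reaches the training error of the center $\mu_{\cS}=E[x_T\mid\cS]$, which does not depend on the weights.

\begin{proposition}\label{prop:opt}
Suppose $\eta_t$ and the law of $\xi_t$ do not depend on $t$, Assumption~\ref{as:mean} holds with $\cX_t=\Omega$, and $F_{\cS}$ is $L$-smooth. Then
\[
E^{\cS}F_{\cS}(\bar x_T)-F_{\cS}(\mu_{\cS})\le15GD\,\Gamma(\alpha+2)\Big(\frac\tau T\Big)^{\alpha+1}+\frac{5LD^2(\alpha+1)\tau}{T}.
\]
\end{proposition}

\subsubsection{Generalization Error}
Substituting Lemma~\ref{lem:piwa} into Corollary~\ref{cor:main} gives the following.

\begin{corollary}
In the setting of Corollary~\ref{cor:main} with $\tau\le n/\ln n$, the worst-case generalization error of PIWA is \eqref{eq:headline}, with constants independent of $\alpha$.
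\end{corollary}

\Remark This quantifies the generalization side of the trade-off proposed in \cite{guo}. Raising $\alpha$ by one multiplies the initialization term in Proposition~\ref{prop:opt} by $(\alpha+2)\tau/T$. In exchange, the worst-case generalization error grows as $\sqrt{\alpha+1}$ in the range $n\le T/(\alpha+1)\le n\tau$. Corollary~\ref{cor:main} also covers the exponential moving average $w_t\propto b^{T-t}$, for which $\Lambda_n\ge1-b^n$. If its window $1/(1-b)$ is at most one epoch, its worst case is within a constant of that of the last iterate.

\section{Conclusion}
We have determined how non-decreasing averaging weights affect the worst-case generalization error of SGD with a given mixing time, without convexity or smoothness. When mixing takes less than $n/\ln n$ steps, a long average replaces the mixing time by its square root. When it takes several epochs, averaging turns a constant error into a polynomially small one.

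Several limits remain. The results are in expectation and concern sampling with replacement. For $\tau>n/\ln n$ the bounds can differ by a factor $\ln n$. The hard instances are constructed in very high dimension, and we do not estimate the mixing time of any particular neural network.

\newpage
\appendix
\noindent In the appendix we write $\theta=e^{-1/\tau}$.

\section{Proof of Lemma~\ref{lem:fluct}}
\textit{Proof.} Fix $\cS$. The iterate $x_s$ is $\mathcal F_{s-1}$-measurable. By the Markov property and Assumption~\ref{as:mean},
\begin{equation}\label{eq:cond}
\|E[x_t\mid\mathcal F_{s-1}]-E^{\cS}x_t\|\le2D\theta^{t-s},\qquad s\le t.
\end{equation}
Hence $E^{\cS}\langle x_s-E^{\cS}x_s,\,x_t-E^{\cS}x_t\rangle\le2D^2\theta^{|t-s|}$. Grouping the times into windows of length $\tau$ gives
\[
\Var(\bar x_T\mid\cS)\le2D^2\sum_{k,l}W_kW_l\,e^{-(|k-l|-1)_+}
\le2D^2\Big(1+\frac{2}{1-e^{-1}}\Big)\Lambda_\tau^2\le9D^2\Lambda_\tau^2.
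\]
Martingale increments are orthogonal, so $\sum_s\sigma_s^2=\Var(\bar x_T\mid\cS)$. The Cauchy--Schwarz inequality then gives $\Sigma\le\sqrt{T\Var(\bar x_T\mid\cS)}$.

Define $\sigma_{s,t}$ as $\sigma_s$ with $x_t$ in place of $\bar x_T$. It vanishes for $s\ge t$. By \eqref{eq:cond}, we have $\sum_{s<t-k\tau}\sigma_{s,t}^2\le4D^2e^{-2k}$ for each $k\ge0$. Applying Cauchy--Schwarz on each range $t-(k+1)\tau\le s<t-k\tau$ yields
\[
\sum_s\sigma_{s,t}\le2D\sqrt\tau\sum_{k\ge0}e^{-k}\le4D\sqrt\tau.
\]
Minkowski's inequality gives $\sigma_s\le\sum_tw_t\sigma_{s,t}$, and so $\Sigma\le4D\sqrt\tau$. \qed

\section{Proof of Theorem~\ref{thm:mean}}
\textit{Proof.} \textbf{Step 1: reduction to the mean.} Let $m_t(\cS)=E^{\cS}x_t$. The function $F-F_{\cS}$ is $2G$-Lipschitz. By Lemma~\ref{lem:fluct}, replacing $\bar x_T$ with $\sum_tw_tm_t(\cS)$ changes $\egen$ by at most $6GD\Lambda_\tau$. Lemma~\ref{lem:gen} then gives
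\begin{equation}\label{eq:red}
|\egen|\le6GD\Lambda_\tau+G\max_t\sqrt{I_t},\qquad
I_t=\frac1n\sum_{i=1}^nE\|m_t(\cS)-m_t(\cS^{(i)})\|^2.
\end{equation}

We recall the Hoeffding decomposition \cite{efronstein}. A square integrable function $m$ of independent variables $z_1,\dots,z_n$ is an orthogonal sum $m=\sum_{A\subset\{1,\dots,n\}}m^A$. Each $m^A$ is linear in $m$, and it vanishes if $m$ does not depend on some $z_i$ with $i\in A$. Moreover, $E\|m(\cS)-m(\cS^{(i)})\|^2=2\sum_{A\ni i}E\|m^A\|^2$. For fixed $t$, it follows that
\begin{equation}\label{eq:infl}
I_t=\frac2n\sum_{k=1}^na_k^2,\qquad a_k^2=\sum_{|A|\ge k}E\|m_t^A\|^2.
\end{equation}

\textbf{Step 2: high orders are small.} Fix points $o_s\in\cX_s$ that do not depend on $\cS$, with $o_1=x_1$. For an integer $\ell\ge0$, start SGD from $o_s$ at time $s=\max\{1,t-\ell\}$. Let $X_\omega(\cS)$ be its position at time $t$, where $\omega$ collects the indices and the noise, and let $\tilde m=E_\omega X_\omega$. Assumption~\ref{as:mean} gives $\|m_t-\tilde m\|\le2D\theta^\ell$.

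Let $J(\omega)$ be the set of indices drawn in these at most $\ell$ steps. Then $X_\omega^A=0$ unless $A\subset J(\omega)$. By Cauchy--Schwarz,
\[
\|\tilde m^A\|^2=\big\|E_\omega[1\{A\subset J\}X_\omega^A]\big\|^2\le\Pr(A\subset J)\,E_\omega\|X_\omega^A\|^2.
\]
The numbers of times the indices are drawn are negatively associated \cite{dubhashi}. In particular,
\[
\Pr(A\subset J)\le\prod_{i\in A}\Pr(i\in J)\le\big(1-(1-1/n)^\ell\big)^{|A|}.
\]
Sum over $|A|\ge k$ and use $\sum_AE\|X_\omega^A\|^2\le D^2$. The triangle inequality gives
\[
a_k\le2D\theta^\ell+D\big(1-(1-1/n)^\ell\big)^{k/2}.
\]
Put $\nu=(n-1)/\tau$. Given $q\in(0,1]$, choose $\ell=\lfloor(n-1)\ln(1/q)\rfloor$. Then $(1-1/n)^\ell\ge e^{-\ell/(n-1)}\ge q$ and $\theta^\ell\le eq^\nu$. Therefore
\begin{equation}\label{eq:ak}
a_k^2\le60D^2\big[q^{2\nu}+(1-q)^k\big]\qquad\text{for all }q\in(0,1].
\end{equation}

\textbf{Step 3: summation.} Take $q_k=2\ln(k+1)/(k+1)<1$. Then $(1-q_k)^k\le3/(k+1)^2$, so
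\begin{equation}\label{eq:It}
I_t\le\frac{CD^2}{n}\Big(1+\sum_{k=1}^nq_k^{2\nu}\Big).
\end{equation}
Let $\nu'=\min\{\nu,1/2\}$. By concavity,
\[
\frac1n\sum_{k=1}^nq_k^{2\nu}\le\Big(\frac1n\sum_{k=1}^nq_k\Big)^{2\nu'}\le C\Big(\frac{\ln^2n}{n}\Big)^{2\nu'}.
\]
Since $1/n\le(\ln^2n)/n\le1$, we get $\sqrt{I_t}\le CD((\ln^2n)/n)^{\nu'}$. The exponent $\nu'$ differs from $\min\{1/2,n/\tau\}$ by at most $1/n$, which costs a factor of at most $n^{1/n}\le2$. With \eqref{eq:red}, this proves the first claim.

Now let $\tau\le\kappa n$. It suffices to prove $nI_t\le C_\kappa D^2(\tau/n)\ln(e+n/\tau)$.

If $\nu\le2$, then $\tau/n\ge1/3$. Also $2\nu\ge(2/\kappa)(1-1/n)$, which is at least $1/2+1/\kappa>1$ once $n$ exceeds a constant depending on $\kappa$. The sum in \eqref{eq:It} is thus bounded in terms of $\kappa$ for all $n$, as required.

If $\nu>2$, use \eqref{eq:ak} with $q_k=(\nu k^2)^{-1/(2\nu)}$ instead. Then $q_k\ge1/(2\sqrt k)$ and $1-q_k\le\ln(\nu k^2)/(2\nu)$. Hence
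\[
\sum_ka_k^2\le60D^2\sum_{k\ge1}\Big[\frac{1}{\nu k^2}+\frac{\ln(\nu k^2)}{2\nu}\,e^{-(k-1)/(2\sqrt k)}\Big]\le CD^2\,\frac{\ln(e+\nu)}{\nu}.
\]
Since $2n/(3\tau)\le\nu\le n/\tau$, the claim follows from \eqref{eq:infl}. \qed

\section{Proof of Lemma~\ref{lem:lin}}
\textit{Proof.} For a scalar or vector function $u$ on $\cX_t$, write $|u|_d\le b$ if $\|u(x)-u(y)\|\le b\,d(x,y)$ for all $x,y$. Assumption~\ref{as:path} implies, for each of its datasets $\mathcal U$,
\begin{equation}\label{eq:contract}
\big|x\mapsto E^{\mathcal U}_{s,x}u(x_t)\big|_d\le2\theta^{t-s}|u|_d.
\end{equation}
Let $\gamma_s=\sum_{t\ge s}w_t\theta^{t-s}\le\beta_s$. Under the coupling of the runs from $x,y\in\cX_s$,
\begin{equation}\label{eq:pathdist}
E\sum_{t\ge s}w_t\|x_t-y_t\|\le2\gamma_s\,d(x,y).
\end{equation}
This proves the first claim, since $\phi$ is $G$-Lipschitz.

For the second claim, telescope from the end, with $Y_{T+1}=0$:
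\[
\phi(a+Y_s)=\phi(a)+\sum_{t\ge s}w_t\langle N_t,x_t\rangle,\qquad
N_t=\int_0^1\nabla\phi(a+Y_{t+1}+rw_tx_t)\,dr.
\]
All arguments lie in $\Omega$ because $0\in\Omega$. The vector $N_t$ depends only on $x_t,\dots,x_T$. Put $\psi_t(x)=E^{\cS}_{t,x}N_t$. By smoothness and \eqref{eq:pathdist}, we have $|\psi_t|_d\le2L\gamma_t$.

Fix $o\in\cX_s$ and let $v=E^{\cS}_{s,o}\nabla\phi(a+Y_s)$. Write $w_{s:t}=\sum_{k=s}^tw_k$. On every path $\|N_t-\nabla\phi(a+Y_s)\|\le LDw_{s:t}$, so $\|E^{\cS}_{s,o}\psi_t(x_t)-v\|\le LDw_{s:t}$. It follows that
\[
\|\psi_t(x)-v\|\le LD(2\gamma_t+w_{s:t})\qquad\text{for all }x\in\cX_t.
\]
Since $\|x\|\le D$ and $\|x-y\|\le d(x,y)$, the function $\chi_t(x)=\langle\psi_t(x)-v,x\rangle$ satisfies $|\chi_t|_d\le LD(4\gamma_t+w_{s:t})$. By the Markov property,
\[
g_s(a,x)-\langle v,h_s(x)\rangle=\phi(a)+\sum_{t\ge s}w_tE^{\cS}_{s,x}\chi_t(x_t).
\]
By \eqref{eq:contract}, the oscillation of this function is at most
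\[
2LD^2\sum_{t\ge s}w_t\theta^{t-s}(4\gamma_t+w_{s:t})
=10LD^2\sum_{s\le t\le k}w_tw_k\theta^{k-s}\le10LD^2\beta_s^2.
\]
The last step uses $\theta^{k-s}\le\theta^{(k-s)/2}\theta^{(t-s)/2}$ for $t\le k$. \qed

\section{Proof of Theorem~\ref{thm:path}}
\textit{Proof.} Fix $\cS$. In Steps 1 and 2, let $\phi_1,\dots,\phi_n$ be any $L$-smooth functions with gradients bounded by $G$, and put
\[
\Delta_i=E^{\cS}\phi_i(\bar x_T)-E^{\cS^{\setminus i}}\phi_i(\bar x_T).
\]

\textbf{Step 1: replacing one step at a time.} Let $H_{s,j}$ be the transition kernel of step $s$ given $i_s=j$. Let $P_s$ and $Q_{s,i}$ be the kernels of step $s$ on $\cS$ and on $\cS^{\setminus i}$. Since $nP_s=(n-1)Q_{s,i}+H_{s,i}$,
\begin{equation}\label{eq:kernels}
(n-1)(P_s-Q_{s,i})=H_{s,i}-P_s.
\end{equation}
Define $g_s$ with $\phi=\phi_i$, and let $a_s=\sum_{t\le s}w_tx_t$. The quantity $E^{\cS^{\setminus i}}g_s(a_{s-1},x_s)$ equals $E^{\cS}\phi_i(\bar x_T)$ at $s=1$ and $E^{\cS^{\setminus i}}\phi_i(\bar x_T)$ at $s=T$. Also $g_s(a_{s-1},x_s)=[P_sg_{s+1}(a_s,\cdot)](x_s)$. Telescoping gives
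\[
\Delta_i=\frac1{n-1}\sum_{s=1}^{T-1}E^{\cS^{\setminus i}}\big[(H_{s,i}-P_s)g_{s+1}(a_s,\cdot)\big](x_s).
\]
Two expectations of a function differ by at most its oscillation. With $u_{s,i}=(H_{s,i}-P_s)h_{s+1}$, Lemma~\ref{lem:lin} therefore yields
\begin{equation}\label{eq:Delta}
(n-1)|\Delta_i|\le G\sum_{s=1}^{T-1}E^{\cS^{\setminus i}}\|u_{s,i}(x_s)\|+V,\qquad
V=\sum_{s=1}^T\min\{2GD\beta_s,\,10LD^2\beta_s^2\}.
\end{equation}

\textbf{Step 2: the response is bounded by the fluctuation.} In the run on $\cS$, the $s$-th martingale increment of $\bar x_T$ is $h_{s+1}(x_{s+1})-P_sh_{s+1}(x_s)$. Its conditional mean given $\mathcal F_{s-1}$ and $i_s$ is $u_{s,i_s}(x_s)$. By Jensen's inequality,
\begin{equation}\label{eq:resp}
\frac1n\sum_{i=1}^nE^{\cS}\|u_{s,i}(x_s)\|\le\sigma_s.
\end{equation}
We must transfer this bound to the runs on $\cS^{\setminus i}$. By \eqref{eq:pathdist}, we have $|h_{s+1}|_d\le2\gamma_{s+1}$. Then \eqref{eq:kernels} and \eqref{eq:contract} give $|u_{s,i}|_d\le8n\gamma_{s+1}$. Let
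\[
s_0=\max\{1,s-2n\},\qquad b(x)=E^{\cS^{\setminus i}}_{s_0,x}\|u_{s,i}(x_s)\|.
\]
If $s_0=1$, both runs are at the same point at time $s_0$. If $s_0>1$, then \eqref{eq:contract} and $\theta^{2n}\le n^{-2}$ give $\osc b\le16D\gamma_{s+1}/n$. In both cases,
\[
E^{\cS^{\setminus i}}\|u_{s,i}(x_s)\|=E^{\cS^{\setminus i}}b(x_{s_0})\le E^{\cS}b(x_{s_0})+16D\gamma_{s+1}/n.
\]
Let $A$ be the event that the run on $\cS$ does not draw index $i$ in steps $s_0,\dots,s-1$. It is independent of $x_{s_0}$ and has probability at least $(1-1/n)^{2n}\ge1/16$. Given $A$, these steps are distributed as steps on $\cS^{\setminus i}$. Hence
\[
E^{\cS}b(x_{s_0})=E^{\cS}\big[\|u_{s,i}(x_s)\|\mid A\big]\le16E^{\cS}\|u_{s,i}(x_s)\|.
\]
We have $\sum_s\gamma_s\le1/(1-\theta)\le2\tau$ and $2/(n-1)\le3/n$. Combining these facts with \eqref{eq:Delta} and \eqref{eq:resp},
\begin{equation}\label{eq:smoothmain}
\frac2n\sum_{i=1}^n|\Delta_i|\le\frac{48G\Sigma}{n}+\frac{96GD\tau}{n^2}+\frac{3V}{n}.
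\end{equation}

\textbf{Step 3: the remainder.} The sequence $\beta$ is a convolution of $w$ with a kernel of total mass $1/(1-\theta^{1/2})\le3\tau$. By Young's inequality, $V\le90LD^2\tau^2\|w\|_2^2$. For $L$-smooth losses we may take the $\phi_i$ of Lemma~\ref{lem:gen}, and this proves the last claim of the theorem.

For the general claim, write $w=w'+w''$, where $w'$ keeps the last $n$ weights. Split $\beta=\beta'+\beta''$ accordingly, and use windows of length $n$. We have $\|w'\|_1=W_0\le\Lambda_n$. By monotonicity, each weight in window $k\ge1$ is at most $W_{k-1}/n$, so $\|w''\|_2^2\le\Lambda_n^2/n$. Since $\beta_s\le2\max\{\beta'_s,\beta''_s\}$,
\begin{equation}\label{eq:V}
V\le4GD\|\beta'\|_1+40LD^2\|\beta''\|_2^2\le12GD\tau\Lambda_n+360LD^2\tau^2\Lambda_n^2/n.
\end{equation}

\textbf{Step 4: removing smoothness.} We use the Lasry--Lions regularization \cite{lasry}. If $\phi$ is bounded and $G$-Lipschitz on $\mathbb R^N$ and $L>0$, then
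\[
\phi^L(x)=\sup_y\inf_v\Big[\phi(v)+\frac L4\|v-y\|^2-\frac L2\|y-x\|^2\Big]
\]
is $G$-Lipschitz and $L$-smooth, and $0\le\phi-\phi^L\le G^2/L$. The constants can be checked as follows. Translating $v$ and $y$ with $x$ gives the Lipschitz bound. The choices $v=x$ and $y=x$ give the two bounds on $\phi-\phi^L$. The function $\phi^L+\frac L2\|\cdot\|^2$ is a supremum of affine functions, hence convex. The function $\phi^L-\frac L2\|\cdot\|^2$ has the form $\sup_y[\omega(y)-L\|x-y/2\|^2]$ with $\omega$ concave, hence is concave. These two properties imply $L$-smoothness.

Extend the functions $\phi_i$ of Lemma~\ref{lem:gen} to $\mathbb R^N$ by composing with $\Pi_\Omega$, and apply \eqref{eq:smoothmain} and \eqref{eq:V} to the $\phi_i^L$. With $r=D\tau\Lambda_n/n$, Lemma~\ref{lem:gen} gives
\[
|\egen|\le\frac{48G\,E[\Sigma]}{n}+\frac{96GD\tau}{n^2}+36Gr+1080Lr^2+\frac{2G^2}{L}.
\]
For $L=G/(24r)$, the last three terms sum to $129Gr$. The second inequality of the theorem follows from $\Sigma\le4D\sqrt\tau$ and $\tau\le n$. \qed

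\section{Proof of Theorem~\ref{thm:lower}}
\textit{Proof.} We first prescribe a trajectory, and then build a loss on which SGD follows it.

\textbf{Step 1: the trajectory.} Let $\mathbb P$ be uniform on $\mathcal Z=\{1,\dots,2n\}$. Put $\ell=\tau$ if $\tau\le n$, and $\ell=\max\{\tau,\lceil n\ln(2n)\rceil\}$ otherwise. Set
\[
R=D/100,\qquad\rho=e^{-\ell/\tau},\qquad M=\ell+2\tau,\qquad0<\delta\le\rho R/\tau.
\]
Take a space with orthonormal basis $e^1_z,\ e^2_{j,B},\ e^3_B,\ e^4_{t,u}$. Here $z\in\mathcal Z$, $B\subset\mathcal Z$, $1\le j,t\le T$, and $u$ is a word over $\mathcal Z$ of length at most $T$. Let $\Omega$ be the ball of radius $D/2$ about the origin.

Block $j\ge1$ consists of steps $(j-1)\tau+1,\dots,j\tau$. Let $B_j$ be the set of examples used in block $j$. Let $C_j$ be the set used in the last $\min\{\ell,j\tau\}$ steps up to the end of that block. Put $v_{-1}=v_0=0$ and
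\[
v_j=|B_j|^{-1/2}\sum_{z\in B_j}e^1_z+e^2_{j,B_j}+\rho\,e^3_{C_j}.
\]
For $t=j\tau+1+h$ with $0\le h<\tau$, let $u$ be the word formed by the last $\min\{M,t-1\}$ examples used, and define
\begin{equation}\label{eq:X}
X_t=R\Big[\Big(1-\frac h\tau\Big)v_{j-1}+\frac h\tau v_j\Big]+\delta\,e^4_{t,u}.
\end{equation}
The $e^1$ and $e^2$ parts of $X_t$ depend only on $t$ and the last $3\tau$ examples. The whole of $X_t$ is a function of $(t,u)$, and it determines $(t,u)$. Let $\cX_t$ be the set of its values over all sequences of examples. Each $X\in\cX_t$ with $t<T$ and each $z$ then determine a successor $X^z\in\cX_{t+1}$. Distinct points of $\bigcup_t\cX_t$ are at least $\sqrt2\delta$ apart, and
\[
\|X\|\le2R,\qquad\|X^z-X\|\le2\sqrt3R/\tau+\sqrt2\delta\le5R/\tau\le\eta_tG/20.
\]

\textbf{Step 2: the loss.} Let $\mathsf P_z$ project onto the span of all $e^2_{j,B}$ and $e^3_B$ with $z\in B$. Define
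\[
g(x;z)=\sqrt{\delta^2+\|\mathsf P_zx\|^2}-\delta+\langle x,e^1_z\rangle,\qquad f_0=-\frac{G}{20}\,g.
\]
Then $\|\nabla f_0\|\le G/10$. For $X\in\cX_t$ with $t<T$, let $b_{X,z}=(X-X^z)/\eta_t-\nabla f_0(X;z)$, which has norm at most $3G/20$. Fix an infinitely differentiable $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[1,\infty)$ and has $|\chi'|\le2$. Set
\[
f(x;z)=f_0(x;z)+\sum_{t<T}\sum_{X\in\cX_t}\langle b_{X,z},x-X\rangle\,\chi\big(2\|x-X\|/\delta\big).
\]
The summands have disjoint supports, and each has gradient of norm at most $3\|b_{X,z}\|$. Thus $f$ is infinitely differentiable, $G$-Lipschitz and $(CG/\delta)$-smooth. We have $|f-f_0|\le G\delta$ everywhere, and $f=f_0$ on each $\cX_t$. Since $\nabla f(X;z)=(X-X^z)/\eta_t$, SGD started at $X_1$ follows \eqref{eq:X} exactly.

\textbf{Step 3: mixing.} For distinct $X,X'\in\cX_t$, let $k<M$ be the length of the longest common suffix of their words, and put $d(X,X')=De^{-k/\tau}$. Put $d=0$ on the diagonal and $d=D$ on all other pairs. If $k<3\tau$, then $\|X-X'\|\le4R\le De^{-3}\le d(X,X')$. If $k\ge3\tau$, only the $e^3$ and $e^4$ parts differ, so
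\[
\|X-X'\|\le4\rho R\le De^{-2}\rho=De^{-M/\tau}\le d(X,X').
\]
Feeding the same example to both runs multiplies $d$ by $e^{-1/\tau}$ or makes it zero. Hence Assumption~\ref{as:path} holds for every dataset.

\textbf{Step 4: the gap.} At any average $\bar x_T$, we have $g(\bar x_T;z)\ge0$, with equality when $z\notin\cS$. Therefore $E_zg(\bar x_T;z)\le\frac1{2n}\sum_ig(\bar x_T;z_i)$. By symmetry, the generalization error measured with $f_0$ is at least $\frac G{40}Eg(\bar x_T;z_1)$. For $f$ this gives
\begin{equation}\label{eq:gap}
\egen\ge\frac G{40}E\big[\langle\bar x_T,e^1_{z_1}\rangle+\|\mathsf P_{z_1}\bar x_T\|\big]-3G\delta.
\end{equation}

\textbf{Step 5: two facts about the weights.} Let $\lambda_j(t)$ be the coefficient of $Rv_j$ in \eqref{eq:X}, and let $c_j=\sum_tw_t\lambda_j(t)$. Apart from its $e^4$ part, $\bar x_T$ equals $R\sum_{j\ge1}c_jv_j$. Take $j_0\ge1$ and $m\ge\tau$, put $t_0=(j_0+1)\tau$, and suppose $T\ge2t_0$. Cut the indices $j\ge j_0$ into consecutive groups of size $J=\lceil m/\tau\rceil$. Let $A_l$ be the sum of the $c_j$ in group $l$. We claim that, for non-decreasing weights,
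\begin{equation}\label{eq:weights}
\sum_{j\ge j_0}c_j\ge\frac12,\qquad\Big(\sum_lA_l^2\Big)^{1/2}\ge\frac{\Lambda_m(w)}{12}.
\end{equation}
For $t>t_0$ we have $\sum_{j\ge j_0}\lambda_j(t)=1$. These times carry at least half of the weight, which proves the first inequality.

For the second, let $\tilde w_t=w_t1\{t>t_0\}$, and extend the definition of $\Lambda_m$ to unnormalized sequences. Shifting $w-\tilde w$ to the right by $T-t_0$ gives a sequence dominated by $\tilde w$. A shift changes $\Lambda_m$ by a factor of at most $2$, because a shifted window meets at most two windows. Hence $\Lambda_m(w)\le3\Lambda_m(\tilde w)$. The $\lambda_j$ of one group are supported in an interval of length less than $3m$, and consecutive intervals are shifted by at least $m$. So each window meets at most four intervals, and each interval meets at most four windows. The $\tilde w$-weight of a window is at most the sum of the $A_l$ whose intervals meet it. Thus $\Lambda_m(\tilde w)^2\le16\sum_lA_l^2$, which proves \eqref{eq:weights}.

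\textbf{Step 6: part (i).} For each $j\ge1$ with $c_j>0$, let $\zeta_j$ indicate that index $1$ is drawn in block $j$. These variables are independent, with mean $p=1-(1-1/n)^\tau\ge\frac12\min\{1,\tau/n\}$. Since $|B_j|\le\min\{n,\tau\}$, \eqref{eq:weights} with $j_0=1$ gives
\begin{equation}\label{eq:lb1}
E\langle\bar x_T,e^1_{z_1}\rangle\ge\frac{Rp}{2\sqrt{\min\{n,\tau\}}}\ge\frac{R\sqrt{\min\{n,\tau\}}}{4n}.
\end{equation}

Next take $j_0=1$ and $m=\max\{n,\tau\}$, so that $\tau(J-1)\le n-1$. Let $Z_l=(\sum_{j\text{ in group }l}c_j^2\zeta_j)^{1/2}$. A given $\zeta_j$ is the only nonzero one in its group with probability at least $p(1-p)^{J-1}\ge p/e$. Hence $EZ_l\ge pA_l/e$. By Jensen's inequality and \eqref{eq:weights},
\begin{equation}\label{eq:lb2}
E\|\mathsf P_{z_1}\bar x_T\|\ge R\,E\Big(\sum_lZ_l^2\Big)^{1/2}\ge R\Big(\sum_l(EZ_l)^2\Big)^{1/2}\ge\frac{Rp}{12e}\Lambda_{\max\{n,\tau\}}(w).
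\end{equation}

It remains to obtain the term $n^{-n/\tau}$ when $\tau>n$. In this case $\ell\le n\ln n+\tau$, so $\rho\ge e^{-1}n^{-n/\tau}$. Let $j_0=\lceil\ell/\tau\rceil$. For $j\ge j_0$, with probability at least $1-ne^{-\ell/n}\ge1/2$, the set $C_j$ equals the set $B^*$ of all examples in $\cS$. If $T\ge2(j_0+1)\tau$, then \eqref{eq:weights} gives
\begin{equation}\label{eq:lb3}
E\|\mathsf P_{z_1}\bar x_T\|\ge E\langle\bar x_T,e^3_{B^*}\rangle\ge R\rho/4.
\end{equation}
Otherwise there are at most $2\ell/\tau+4\le e^{2\ell/\tau}$ nonempty windows of length $\tau$. Then $\Lambda_\tau(w)\ge\rho$, and \eqref{eq:lb2} already contains the required term.

By \eqref{eq:lb1}--\eqref{eq:lb3}, the expectation in \eqref{eq:gap} is at least $cD\,\mathcal E(w)$. Since $\mathcal E(w)\ge1/n$, the choice $\delta=\min\{\rho R/\tau,\,c'D/n\}$ with a small universal $c'>0$ proves (i).

\textbf{Step 7: part (ii).} Choose $\delta=R/(e\tau)$, so that $f$ is $(CG\tau/D)$-smooth. For $t>2\tau$, some $j\ge1$ has $\lambda_j(t)\ge1/2$. With probability $p\ge\tau/(2n)$, index $1$ is drawn in block $j$, and then $g(x_t;z_1)\ge R/2-\delta\ge R/8$. Since $f=f_0$ at $x_t$, Step 4 shows that the generalization error of $x_t$ is at least $GRp/320$.

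\textbf{Step 8: part (iii).} Let $U_j$ be the set of all examples used up to the end of block $j$. Let $s_j\in\{-1,0,1\}$ be the sign of the difference between the first two examples used in block $j$. Repeat Steps 1 and 2 with
\[
v_j=|B_j|^{-1/2}\sum_{z\in B_j}e^1_z+s_j\,e^2_{j,U_j},\qquad M=T,\qquad\delta=\min\{Re^{-T/\tau}/\tau,\ c'D/n\}.
\]
We check Assumption~\ref{as:mean}. If $t-s<3\tau$, the two means differ by at most $4R\le De^{-3}$. If $t-s\ge3\tau$, both blocks appearing in $X_t$ are drawn after time $s$. The $e^1$ parts of the two runs then have the same mean. The $e^2$ parts have mean zero, because exchanging the first two draws of block $j$ reverses $s_j$ and preserves $U_j$. The means therefore differ by at most $2\delta\le2De^{-T/\tau}$.

The estimates \eqref{eq:gap}, \eqref{eq:weights} and \eqref{eq:lb1} are unchanged. Take $j_0=\lceil n/\tau\rceil$ and $m=\tau$, so that $t_0\le3n\le T/2$. For $j\ge j_0$,
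\[
\Pr(z_1\in U_j,\ s_j\ne0)\ge1-\frac1e-\frac1n-\frac1{2n}\ge\frac18.
\]
Jensen's inequality and \eqref{eq:weights} give
\[
E\|\mathsf P_{z_1}\bar x_T\|\ge\frac R8\Big(\sum_{j\ge j_0}c_j^2\Big)^{1/2}\ge\frac{R}{96}\Lambda_\tau(w).
\]
Together with \eqref{eq:gap} and \eqref{eq:lb1}, this proves (iii). \qed

\section{Proof of Corollary~\ref{cor:main}}
\textit{Proof.} The lower bound is Theorem~\ref{thm:lower}(i). The upper bound is Theorem~\ref{thm:path} for $\tau\le n/\ln n$, and the first claim of Theorem~\ref{thm:mean} for $\tau>n$. For $n/\ln n<\tau\le n$, use the second claim of Theorem~\ref{thm:mean} with $\kappa=1$. The boundaries of the windows of length $n$ cut each window of length $\tau$ into at most two pieces. Hence $\Lambda_\tau\le\sqrt2\,\Lambda_n\le\sqrt2\,(\ln n)\,\tau\Lambda_n/n$. \qed

\section{Proof of Lemma~\ref{lem:piwa}}
\textit{Proof.} Since $\sum_{t\le T}t^\alpha\ge T^{\alpha+1}/(\alpha+1)$, we have $w_T\le(\alpha+1)/T$. The upper bound follows from $\Lambda_m^2\le\max_kW_k\le\min\{1,mw_T\}$.

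Let $h=\lceil T/(\alpha+1)\rceil$. The last $h$ iterates carry at least half of the weight. For $\alpha\le1$ this follows from monotonicity. For $\alpha\ge1$ and $t\le T-h$, we have
\[
w_t/w_{t+h}\le\Big(1-\frac1{\alpha+1}\Big)^\alpha\le\frac12,
\]
so $\sum_{t\le T-h}w_t\le1/2$. The last $h$ iterates lie in $k=\lceil T/((\alpha+1)m)\rceil$ windows. By Cauchy--Schwarz, $\Lambda_m^2\ge1/(4k)$, which gives the lower bound. \qed

\section{Proof of Proposition~\ref{prop:opt}}
\textit{Proof.} The chain is homogeneous in time, so $E^{\cS}x_t=E^{\cS}_{T-t+1,\,x_1}x_T$. Assumption~\ref{as:mean} gives $\|E^{\cS}x_t-\mu_{\cS}\|\le2D\theta^{t-1}$. We also have $t^\alpha\theta^{t-1}\le e^2\int_t^{t+1}r^\alpha e^{-r/\tau}\,dr$. Therefore
\[
\|E^{\cS}\bar x_T-\mu_{\cS}\|\le\frac{2e^2D(\alpha+1)}{T^{\alpha+1}}\int_0^\infty r^\alpha e^{-r/\tau}\,dr\le15D\,\Gamma(\alpha+2)\Big(\frac\tau T\Big)^{\alpha+1}.
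\]
By smoothness, $E^{\cS}F_{\cS}(\bar x_T)\le F_{\cS}(E^{\cS}\bar x_T)+\frac L2\Var(\bar x_T\mid\cS)$. Lemmas~\ref{lem:fluct} and~\ref{lem:piwa} bound the variance by $9D^2(\alpha+1)\tau/T$. The claim follows because $F_{\cS}$ is $G$-Lipschitz. \qed

\end{document}
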